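# The number of level-set functions needed for sign-based multi-phase design with unfitted finite elements

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an additive constant, how many level-set functions are needed to describe $m$ phases in $\mathbb R^d$, $d\ge2$, when a fixed rule reads the phase from the signs of the functions. We require that every partition can be approximated, without layers or inclusions of a wrong phase, by a set of piecewise linear designs of positive measure. The two standard models use $\lceil\log_2m\rceil$ and $m-1$ functions. The least sufficient number is
$$(d+1)\log_2m-d\log_2\log_2m+O_d(1).$$
The lower bound follows from a degree argument. The upper bound is attained by an explicit rule whose accuracy is $O(h)$ on every simplicial mesh, with a constant independent of $m$. The same rule approximates all interface integrals to first order on quasi-uniform meshes, for polyhedral partitions with at most $d+1$ phases at a point. Finally, $m-1$ functions are optimal for $m\le d+3$. They remain optimal for $m\le2d+3$ if the level-set values must be a continuous pointwise function of local phase fractions, and they are not optimal for $m\ge4d+4$.

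## 1. Introduction

The performance of a multi-material component depends on which materials touch, as well as on where they are placed. Sharp-interface topology optimisation therefore needs a geometric description that can bring any materials together. In level-set methods this description is chosen before the optimisation begins. Each function added to it costs a transport equation, a reinitialisation, and a further round of cell cutting.

Two models based on signs are in common use. The colour level-set model of Vese and Chan [2] and Wang and Wang [3] gives each of the $2^n$ sign patterns of $n$ functions its own phase; see also Allaire et al. [4]. The multi-material model of Wang et al. [5] uses $m-1$ functions for $m$ phases. Other approaches use one function per phase [6] or per pair of phases [7], compare the values of several functions [8, 9], or store region labels alongside the functions [10, 11]. We consider only descriptions in which the phase is a fixed function of the signs. These are the geometries obtained by set operations on level-set domains.

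Wegert, Berggren and Challis [1] recently developed shape calculus and automatic differentiation for such geometries. Their non-degeneracy assumptions hold for almost all nodal values [1, Remark 3.11]. In an example with four phases and two functions, they find a thin layer of other materials between one material and the void [1, Section 6.1]. They trace this layer to the representation and suggest adding a function. This raises the question of how many functions are needed before such artefacts can always be avoided. We are not aware of a general lower bound beyond $\lceil\log_2m\rceil$, or of an earlier rule that represents all junctions with fewer than $m-1$ functions.

Here we show that the answer is $(d+1)\log_2m-d\log_2\log_2m+O_d(1)$, provided that the approximating designs must form a set of positive measure. More generally, if at most $k+1$ phases meet at a point, where $2\le k\le d$, the same formula holds with $k$ in place of $d$. We also identify ranges of $m$ in which $m-1$ is the exact answer.

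Our construction draws on several known ideas. Covering a $d$-dimensional space by $d+1$ families of separated sets is classical in dimension theory [12], and storing separated grains in one function is used in grain-growth computations [11]. Conveying a short message by the choice of one flipped bit is the Hamming-code device known as matrix embedding [13]. The conditions that involve only pairs of phases are related to complete colourings of the cube [14] and to row-and-column constructions of minors in graph products [15–17]. Junctions require, in addition, that the transitions between phases fit together continuously in several parameters.

The article is organised as follows. In Section 2 we formulate the problem. In Section 3 we prove the lower bound, construct a matching rule, and study interface integrals. The main results are Theorems 3.3, 3.8 and 3.10. In Section 4 we treat small numbers of phases, and in Section 5 we evaluate the bounds in examples. Section 6 contains our conclusions.

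## 2. Sign-based multi-phase designs

### 2.1. A four-phase example

The four sign patterns of two functions are the vertices of a square. Label them $1,2,3,4$ in cyclic order. Crossing one zero set moves the pattern along an edge of the square. An interface between phases 1 and 3 therefore requires the two zero sets to coincide, and a small perturbation opens a layer of phase 2 or 4 between them. This is the effect seen in [1].

With more functions, several patterns can share a label. We allow every such labelling.

### 2.2. Discrete formulation

Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded polyhedral domain. Let $\mathcal T_h$ be a conforming simplicial mesh of $\overline D$ with cell diameters at most $h$, and let $\mathcal V_h$ be its space of continuous piecewise linear functions. A *design* is a tuple $\phi\in\mathcal V_h^n$. We write $[m]=\{1,\dots,m\}$ and take all logarithms to base two.

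A *rule* is a map $c:\{\pm1\}^n\to[m]$. The phases of a design are the closed sets
$$\Omega_i(\phi)=\overline{\bigcup_{c(s)=i}\{x\in\overline D:\ s_j\phi_j(x)>0\text{ for all }j\}}.$$
For $y\in\mathbb R^n$, the labels of the closed orthants containing $y$ form the set
$$\Lambda(y)=\{c(s):\ s_jy_j\ge0\text{ for all }j\}.$$
By continuity, $x\in\Omega_i(\phi)$ implies $i\in\Lambda(\phi(x))$.

A design is *generic* if every square minor of its matrix of nodal values is nonzero. This is a convenient algebraic substitute for the non-degeneracy assumed in [1]. Generic designs form an open set of full measure.

**Lemma 2.1.** *If $\phi$ is generic, at most $d$ of its components vanish at any point. Moreover, $x\in\Omega_i(\phi)$ if and only if $i\in\Lambda(\phi(x))$.*

*Proof.* Let $x$ lie in the relative interior of a mesh simplex $G$ of dimension $e$, and put $J=\{j:\phi_j(x)=0\}$. If $|J|\ge e+1$, the barycentric coordinates of $x$ lie in the kernel of a square submatrix of nodal values, which is impossible. Hence $|J|\le e\le d$.

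The affine functions $\phi_j|_G$, $j\in J$, are linearly independent and vanish at $x$. Their gradients along $G$ are therefore independent. Thus every choice of signs for these components occurs arbitrarily close to $x$. ∎

A *partition* is a tuple $\mathcal A=(A_1,\dots,A_m)$ of compact sets with disjoint interiors and union $\overline D$, each the closure of its interior. Empty phases are allowed. If $\mu$ is the largest number of phases with a common point, the *order* of $\mathcal A$ is $\min\{d,\mu-1\}$. In particular, every partition has order at most $d$.

A design is *$\varepsilon$-accurate* for $\mathcal A$ if
$$\Omega_i(\phi)\subset\{x:\operatorname{dist}(x,A_i)<\varepsilon\}\qquad\text{for all }i. \tag{1}$$
This excludes layers and inclusions of a phase that is not present nearby. The phases of a generic design cover $\overline D$, so for such designs (1) with $\varepsilon\to0$ is equivalent to Hausdorff convergence of every phase.

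**Definition 2.2.** Let $1\le k\le d$. A rule is *$k$-faithful* if, for every partition of order at most $k$ and every $\varepsilon>0$, there is a mesh on which the $\varepsilon$-accurate designs have positive Lebesgue measure. We denote by $N_k(m)$ the least $n$ for which a $k$-faithful rule exists.

Thus $N_d(m)$ is the number of functions needed for all partitions. Our bounds on $N_k(m)$ do not depend on $D$.

## 3. Counting level-set functions

### 3.1. Preliminaries

We regard a rule as a labelling of the vertices of the cube $[-1,1]^n$. The *label set* of a face is the set of labels on its vertices. For a point $y$ of the cube, the vertices of the smallest face containing $y$ are
$$V(y)=\{s\in\{\pm1\}^n:\ s_j=y_j\text{ whenever }|y_j|=1\}.$$
We use the maximum norm on $\mathbb R^n$ and $\mathbb R^m$, and write $\operatorname{clip}$ for componentwise truncation to $[-1,1]$. Directly from the definitions,
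$$\|y'-y\|<1\quad\Longrightarrow\quad\{s:\ s_jy'_j\ge0\text{ for all }j\}\subset V(y). \tag{2}$$

Let $\Delta=\{p\in[0,1]^m:\sum_ip_i=1\}$ be the simplex of phase fractions, with vertices $e_i$. For $S\subset[m]$, let $\Delta_S$ be the face on which $\operatorname{supp}p\subset S$. The $k$-skeleton $\Delta^k$ consists of the $p$ with at most $k+1$ nonzero entries.

**Definition 3.1.** A *$k$-encoder* for $c$ is a continuous map $E:\Delta^k\to[-1,1]^n$ such that
$$c(s)\in\operatorname{supp}p\qquad\text{for all }p\in\Delta^k\text{ and }s\in V(E(p)).$$

An encoder is a pointwise formula that converts phase fractions into level-set values. By (2), it creates no absent phase, even after a perturbation of size less than one.

### 3.2. The conceptual approach

For the lower bound, we show that each junction of $k+1$ phases needs its own $k$-dimensional face of the cube. There are about $m^{k+1}$ types of junction and about $n^k2^n$ such faces.

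For the upper bound, we group the functions into $k+1$ *registers*, each holding a label in binary. Every register is responsible for a family of separated patches. It is rewritten in the gaps between them, where another register determines the phase. This gives the term $(k+1)\log m$.

When a register hands over control, any one of about $\log m$ of its functions can change sign. That choice conveys about $\log\log m$ bits. We use it in each of the first $k$ registers to shorten the last one.

### 3.3. The lower bound

**Lemma 3.2.** *Let $S\subset[m]$ have $k+1\ge2$ elements. Suppose that $f:\Delta_S\to\mathbb R^n$ is continuous and $\Lambda(f(p))\subset\operatorname{supp}p$ for all $p$. Then some $k$-dimensional face of the cube has label set exactly $S$.*

*Proof.* Let $O_i$ be the union of the closed orthants labelled $i$. For each $i\in[m]$, the compact set $f(\{p\in\Delta_S:p_i=0\})$ misses $O_i$. Choose $\delta>0$ such that all the corresponding distances exceed $2\delta$.

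Interpolating on a fine triangulation of $\Delta_S$ and perturbing the nodal values gives a generic piecewise linear $\tilde f$ with $\|\tilde f-f\|_\infty\le\delta$. By the proof of Lemma 2.1, no $k+1$ components of $\tilde f$ vanish together. By compactness, there is $\eta\in(0,\delta]$ such that at most $k$ components have modulus below $\eta$ at any point. Hence $\hat f=\operatorname{clip}(\tilde f/\eta)$ takes values in faces of dimension at most $k$.

If $s\in V(\hat f(p))$, then $s_j\tilde f_j(p)>-\eta$ for all $j$. Thus $f(p)$ is within $2\delta$ of $O_{c(s)}$, and so
$$c\bigl(V(\hat f(p))\bigr)\subset\operatorname{supp}p. \tag{3}$$

Define $\nu:[-1,1]^n\to\Delta$ by
$$\nu(y)=\sum_s e_{c(s)}\prod_{j=1}^n\frac{1+s_jy_j}{2}.$$
The support of $\nu(y)$ is $c(V(y))$. By (3), $\nu\circ\hat f$ maps every face of $\Delta_S$ into itself. Its restriction to $\partial\Delta_S$ is homotopic to the identity along straight lines, so it has degree one and is onto $\Delta_S$.

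Consequently, $\Delta_S$ is covered by finitely many sets $\nu(F)$, where $F$ is a face of dimension at most $k$ with labels in $S$. If $\dim F<k$, then $\nu(F)$ has zero $k$-dimensional measure, since $\nu$ is Lipschitz. If $F$ misses a label of $S$, then $\nu(F)\subset\partial\Delta_S$. Some $F$ therefore has dimension $k$ and label set $S$. ∎

**Theorem 3.3.** *Let $1\le k\le d$ and $m\ge k+1$. If $c$ is $k$-faithful, every set of $k+1$ phases is the label set of a $k$-dimensional face of the cube. In particular,*
$$\binom m{k+1}\le\binom nk2^{n-k}. \tag{4}$$

*Proof.* Fix $S$ with $|S|=k+1$. Choose a $k$-simplex $T\subset D$ with vertices indexed by $S$, and extend its barycentric coordinates to affine functions $\lambda_i$ on $\mathbb R^d$ with sum one. For $i\in S$, let $A_i$ be the closure of the part of $D$ where $\lambda_i$ is strictly largest. Leave the other phases empty. This partition has order at most $k$.

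On $A_i$ we have $\lambda_i\ge1/(k+1)$. Choose $\varepsilon$ so small that $\lambda_i>0$ within distance $\varepsilon$ of $A_i$, for each $i\in S$. A set of designs of positive measure contains a generic design, so there is a generic $\varepsilon$-accurate $\phi$. By Lemma 2.1,
$$\Lambda(\phi(x))\subset\{i\in S:\lambda_i(x)>0\}\qquad\text{for }x\in T.$$
Now apply Lemma 3.2 to $\phi|_T$. Different sets $S$ give different faces, and the right side of (4) counts the $k$-dimensional faces. ∎

**Remark 3.4.** Coincident zero sets do not give a stable way around the theorem. Suppose that $S$ is not the label set of a $k$-dimensional face, and let $\phi$ be any tuple of $L$-Lipschitz functions. For the partition above, Lemma 3.2 gives $x\in T$ and $s$ such that $s_j\phi_j(x)\ge0$ for all $j$ and $\operatorname{dist}(x,A_{c(s)})\ge\varepsilon$. The constant shift $\phi+\delta s$ then places this wrong phase throughout $D\cap B(x,\delta/L)$.

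### 3.4. A matching rule

We first show that it is enough to construct an encoder.

**Lemma 3.5.** *Let $1\le k\le d$, and let $E$ be a $k$-encoder for $c$. Then $c$ is $k$-faithful. If $k=d$ and $E$ is $L$-Lipschitz, then for every partition and every mesh the $C_dLh$-accurate designs contain an open ball of radius $1/2$ in the maximum norm. Here $C_d$ depends only on $d$.*

*Proof.* Suppose that $p:\overline D\to\Delta^k$ is continuous and
$$p_i(x)>0\quad\Longrightarrow\quad\operatorname{dist}(x,A_i)<\varepsilon. \tag{5}$$
By (2), every design with $\|\phi-E\circ p\|_\infty<1$ is $\varepsilon$-accurate. On a fine mesh, the nodal interpolant of $E\circ p$ has error at most $1/2$. It remains to construct $p$, and we may assume that at least two phases are nonempty.

First suppose that at most $k+1$ phases meet at any point. For nonempty $A_i$, put
$$\omega_i(x)=\max\Bigl\{0,\ \varepsilon-\operatorname{dist}(x,A_i)+\operatorname{dist}\Bigl(x,\bigcup_{j\ne i}A_j\Bigr)\Bigr\},\qquad p_i=\frac{\omega_i}{\sum_j\omega_j}, \tag{6}$$
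and put $\omega_i=0$ for empty $A_i$. The denominator is at least $\varepsilon$, and (5) holds. By compactness, no $k+2$ phases come within $\varepsilon$ of one point when $\varepsilon$ is small. Thus $p$ takes values in $\Delta^k$. This settles $k<d$.

For $k=d$, take a uniform triangulation of $\mathbb R^d$ with simplices of diameter $\varepsilon/3$. Label each node by a nearest phase, and let $p_i$ be the sum of the hat functions of the nodes labelled $i$. Then $p$ takes values in $\Delta^d$ and satisfies (5) on $\overline D$. It is $C/\varepsilon$-Lipschitz, with $C$ depending only on $d$. The interpolation error of $E\circ p$ on $\mathcal T_h$ is therefore at most $CLh/\varepsilon$. Take $\varepsilon=2CLh$. ∎

We now define the rule. Let $k\ge2$, $m\ge k+2$ and $b=\lceil\log m\rceil$, and fix an integer $r\ge0$ with
$$2^r+r\le b+1. \tag{7}$$
Identify the labels with distinct words in $\{\pm1\}^b$. Any unused word is read as label 1. We split a word $\ell$ in two ways.

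- Let $Y(\ell)$ consist of the first $b-r$ letters followed by their product, and let $Z(\ell)$ consist of the last $r$ letters. The word $Y(\ell)$ is *even*, meaning that the product of its letters is $+1$.
- Pad $\ell$ with letters $+1$ to length $\max\{b,kr\}$. Cut it into blocks $B_0(\ell),\dots,B_{k-1}(\ell)$ of length $r$ and a remainder $X(\ell)$.

Regard $\{\pm1\}^r$ as a group under componentwise multiplication. By (7), there is a list $a_1,\dots,a_{b-r+1}$ containing every element of this group. Define
$$H(y)=\prod_{q:\,y_q=-1}a_q,\qquad y\in\{\pm1\}^{b-r+1}.$$
Flipping letter $q$ multiplies $H(y)$ by $a_q$. Hence any prescribed value of $H$ can be reached from any $y$ by flipping exactly one letter.

A *register* consists of $b+2$ signs
$$(w,y,z)\in\{\pm1\}\times\{\pm1\}^{b-r+1}\times\{\pm1\}^r,$$
which are read as follows.

| State | Reading |
|---|---|
| $w=+1$, $y$ even | *announces* the word $\ell$ with $Y(\ell)=y$ and $Z(\ell)=z$ |
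| $w=+1$, $y$ odd | *relays* the block $H(y)$ |
| $w=-1$ | *relays* the block $z$ |

The *register rule* uses registers $0,\dots,k-1$ and a short final word $\xi$ of length $\max\{b-kr,0\}$. If some register announces, the phase is the word announced by the first such register. Otherwise, the phase is obtained by concatenating the $k$ relayed blocks and $\xi$, and discarding the padding. The number of functions is
$$n=k(b+2)+\max\{b-kr,0\}. \tag{8}$$

The next lemma moves one register between relaying and announcing without producing a false announcement.

**Lemma 3.6.** *For every word $\ell$ and block $B$ there is a map $\gamma_{\ell,B}:[0,1]^2\to[-1,1]^{b+2}$, Lipschitz with an absolute constant, with the following properties. In (ii)–(v), $\sigma$ is any state in $V(\gamma_{\ell,B}(t,\tau))$.*

*(i) $\gamma_{\ell,B}(0,\tau)$ does not depend on $\ell$, and $\gamma_{\ell,B}(t,0)$ does not depend on $B$.*

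*(ii) If $\sigma$ announces, then it announces $\ell$ and $t>0$.*

*(iii) If $t=1$, then $\sigma$ announces.*

*(iv) If $\tau=1$ and $\sigma$ relays, then it relays $B$.*

*(v) If $\tau=0$, the first coordinate of $\gamma_{\ell,B}$ is $\operatorname{clip}(4t-3)$, and $\sigma$ announces exactly when its first sign is $+1$.*

*Proof.* Write $Y=Y(\ell)$ and $Z=Z(\ell)$. Flip one letter of $Y$ to obtain an odd word $Y'$ with $H(Y')=B$. Consider the three faces
$$F_1=\{w=-1\},\qquad F_2=\{y=Y'\},\qquad F_3=\{y\in[Y,Y'],\ z=Z\}$$
of $[-1,1]^{b+2}$. All three contain the point $P=(-1,Y',Z)$. No vertex of $F_1$ or $F_2$ announces, and the only announcing vertex of $F_3$ is $(1,Y,Z)$.

On the sides $t=0$ and $t=1$ of the square, put
$$\gamma(0,\tau)=(-1,0,\tau B),\qquad\gamma(1,\tau)=(1,Y,Z).$$
On the side $\tau=0$, interpolate linearly, at equally spaced values of $t$, through
$$(-1,0,0),\quad(-1,Y,Z),\quad(1,Y,Z).$$
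These two segments lie in $F_1$ and $F_3$. On the side $\tau=1$, interpolate in the same way through
$$(-1,0,B),\quad(-1,Y',B),\quad(1,Y',B),\quad(1,Y',Z),\quad(1,Y,Z). \tag{9}$$
These four segments lie in $F_1$, $F_2$, $F_2$ and $F_3$.

The boundary of the square now consists of eight segments, each mapped into one of the three faces. Join them to the centre of the square, map the centre to $P$, and extend affinely on the eight triangles. Faces are convex, so the image lies in $F_1\cup F_2\cup F_3$. The triangulation is fixed and all values lie in the cube, which gives the Lipschitz bound.

Property (ii) follows from this description of the image and from $\gamma(0,\tau)\in F_1$. Properties (i), (iii) and (v) are read from the boundary values. For (iv), inspect (9). On the first segment, $w=-1$ and $z=B$. On the second, $z=H(y)=B$. On the last two, $w=+1$ and every relaying state has $y=Y'$. ∎

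**Lemma 3.7.** *The register rule has a $k$-encoder whose Lipschitz constant depends only on $k$.*

*Proof.* Given $p\in\Delta$, order the phases so that $p_{i_0}\ge p_{i_1}\ge\cdots$. For $j=0,\dots,k$, put
$$t_j=\min\{1,(k+1)^2(p_{i_j}-p_{i_{j+1}})\},\qquad\ell_j=\min\{i_0,\dots,i_j\}.$$
If $t_j>0$, then $\ell_j$ belongs to $\operatorname{supp}p$ and does not depend on how ties are broken. Define
$$E(p)=\Bigl(\bigl(\gamma_{\ell_j,B_j(\ell_k)}(t_j,t_k)\bigr)_{j=0}^{k-1},\ \ t_kX(\ell_k)\Bigr). \tag{10}$$
By Lemma 3.6(i), this expression does not depend on $\ell_j$ when $t_j=0$, for any $j\le k$. Hence $E$ is well defined. On each closed region of $\Delta$ with a fixed ordering, the $\ell_j$ are constant and $E$ is Lipschitz with a constant depending only on $k$. Finitely many such convex regions cover the convex set $\Delta$, so the bound holds globally.

Now let $p\in\Delta^k$ and $s\in V(E(p))$. The $k+1$ differences defining the $t_j$ sum to $p_{i_0}\ge1/(k+1)$. Therefore
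$$\max_{0\le j\le k}t_j=1. \tag{11}$$
If register $j$ of $s$ announces, it announces $\ell_j\in\operatorname{supp}p$ by (ii). If no register announces, then $t_j<1$ for all $j<k$ by (iii), so $t_k=1$. In that case $\xi=X(\ell_k)$, and register $j$ relays $B_j(\ell_k)$ by (iv). Thus $c(s)=\ell_k\in\operatorname{supp}p$. ∎

**Theorem 3.8.** *Let $2\le k\le d$. Then*
$$N_k(m)=(k+1)\log m-k\log\log m+O_k(1).$$
*More precisely, for $m\ge k+2$,*
$$-(2k+1)\log(k+1)\ \le\ N_k(m)-(k+1)\log m+k\log\log m\ \le\ 5k+1, \tag{12}$$
*where for $k\ge4$ the upper bound requires $m$ to be sufficiently large in terms of $k$.*

*For $k=d$, the register rule has the following further property. For every partition and every mesh, its $Ch$-accurate designs contain an open ball of radius $1/2$, where $C$ depends only on $d$.*

*Proof.* The lower bound is immediate if $n>(k+1)\log m$. Otherwise, (4) gives
$$\Bigl(\frac m{k+1}\Bigr)^{k+1}\le n^k2^n\le\bigl((k+1)\log m\bigr)^k2^n,$$
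and we take logarithms.

For the upper bound, choose $r=\lfloor\log b\rfloor-1$. Then $2^r+r\le2^{r+1}\le b$, so (7) holds. We have $kr\le b$ for large $m$. For $k\le3$ this always holds, because $3r\le2^{r+1}$. By Lemmas 3.5 and 3.7, the register rule is $k$-faithful, and (8) gives
$$N_k(m)\le(k+1)b-kr+2k.$$
Substituting $b\le\log m+1$ and $r\ge\log\log m-2$ proves (12). The last assertion follows from the same two lemmas. ∎

**Remark 3.9.** The theorem also applies to a space–time domain $D\times(0,T)$. Approximating every space–time partition by piecewise linear space–time designs requires $(d+2)\log m-(d+1)\log\log m+O_d(1)$ functions.

### 3.5. Interface integrals

Condition (1) alone allows an interface to oscillate or to split into several sheets. This would spoil the interface integrals in an unfitted formulation. The register rule can avoid both effects. For $i\ne j$, write $\Gamma_{ij}(\phi)=\Omega_i(\phi)\cap\Omega_j(\phi)$.

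**Theorem 3.10.** *Let $2\le k\le d$ and $m\ge k+2$, and use the register rule. Suppose that the phases of $\mathcal A$ are unions of simplices of a fixed triangulation $\mathcal S$ of $\overline D$, and that at most $k+1$ phases meet at any point. Let $(\mathcal T_h)$ be a shape-regular, quasi-uniform family of meshes.*

*Then there are $C,h_0,\eta_0>0$ and designs $\phi_h^*$ with the following property. For $h\le h_0$ and $\eta\le\eta_0$, every generic $\phi$ with $\|\phi-\phi_h^*\|_\infty\le\eta$ is $Ch$-accurate and satisfies*
$$\Bigl|\int_{\Gamma_{ij}(\phi)}g\,\mathrm dS-\int_{A_i\cap A_j}g\,\mathrm dS\Bigr|\le C(h+\eta^2)\|g\|_{W^{1,\infty}}$$
*for all $i\ne j$ and $g\in W^{1,\infty}(\mathbb R^d)$. The constants may depend on $m$, $\mathcal A$ and the mesh family.*

*Proof.* We may assume that at least two phases are nonempty. Take $p$ from (6) and $E$ from (10). The map $E\circ p$ is $O(1/\varepsilon)$-Lipschitz. Set $\varepsilon=Mh$, with a fixed $M\ge1$ so large that $E\circ p$ varies by at most $1/8$ on each cell. Let $\phi_h^*$ be its interpolant, and take $\eta_0\le1/8$. Then
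$$\|\phi-E\circ p\|_\infty\le1/4, \tag{13}$$
so $\phi$ is $\varepsilon$-accurate for small $h$. Fix $i<j$.

We first remove a neighbourhood of the $(d-2)$-skeleton $\Sigma$ of $\mathcal S$. A point within a small distance $\delta$ of two faces of $\mathcal S$ is within $O(\delta)$ of their intersection. Hence there is a fixed $R>4$ such that a ball of radius $4\varepsilon$, centred farther than $R\varepsilon$ from $\Sigma$, meets at most one facet of $\mathcal S$.

For a facet $G\subset A_i\cap A_j$, let $\rho$ be the signed distance to its hyperplane, positive on the side of $A_j$. Put
$$G_\varepsilon=\{x\in G:\operatorname{dist}(x,\Sigma)>R\varepsilon\},$$
and let $P_G$ be the normal prism $|\rho|\le\varepsilon$ over $G_\varepsilon$. These prisms are disjoint, and $G\setminus G_\varepsilon$ has area $O(h)$.

A point of $\Gamma_{ij}(\phi)$ is within $\varepsilon$ of both $A_i$ and $A_j$. It therefore lies in one of these prisms or within $(R+1)\varepsilon$ of $\Sigma$. The latter region meets $O(h^{2-d})$ cells. In each cell the zero sets consist of at most $n$ hyperplane sections, each of area $O(h^{d-1})$. Thus the part of $\Gamma_{ij}(\phi)$ outside the prisms has area $O(h)$.

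On every cell meeting $P_G$, formula (6) gives
$$p_i+p_j=1,\qquad p_j-p_i=\operatorname{clip}(\rho/\varepsilon).$$
Hence $t_2=\dots=t_k=0$. By Lemma 3.6(v), the first coordinate of register 0 in $E\circ p$ is
$$w=\operatorname{clip}\bigl(4(k+1)^2|\rho|/\varepsilon-3\bigr).$$
Let $\phi_1$ be the corresponding component of $\phi$, and consider a pattern $s\in V(E(p(x)))$. If $s_1=+1$, register 0 announces $\ell_0$, which is $j$ for $\rho>0$ and $i$ for $\rho<0$. If $s_1=-1$, then $t_0<1$, so $t_1=1$ by (11), and register 1 announces $\ell_1=i$. Together with (2), (13) and Lemma 2.1, this shows that
$$\Gamma_{ij}(\phi)\cap P_G=\{x\in P_G:\ \rho(x)>0,\ \phi_1(x)=0\}.$$

By (13), $\phi_1$ has the sign of $w$ wherever $|w|>1/4$. On a cell meeting $\{x\in P_G:\rho>0,\ |w|\le1/4\}$, we have $|w|\le3/8$. There $w$ is affine and equals its interpolant. An inverse estimate gives
$$\nabla\phi_1=\frac{4(k+1)^2}{Mh}\nabla\rho+O(\eta/h).$$
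For small $\eta_0$, the set $\Gamma_{ij}(\phi)\cap P_G$ is therefore a single graph over $G_\varepsilon$, of height at most $\varepsilon$ and slope $O(\eta)$. Its area element is $1+O(\eta^2)$. Summing over $G$ completes the proof. ∎

## 4. Small numbers of phases

The register rule pays off only when there are many phases. We now compare arbitrary rules with the model of [5] for small $m$.

**Lemma 4.1.** *If a rule with $n$ functions and $m$ phases has a $k$-encoder, then so does some rule with $n+1$ functions and $m+1$ phases.*

*Proof.* Put $c'(s,+1)=m+1$ and $c'(s,-1)=c(s)$. For phase fractions $(p,\theta)$, where $\theta$ is the last entry, define
$$E'(p,\theta)=\Bigl(\min\{1,2-2\theta\}\,E\Bigl(\frac p{1-\theta}\Bigr),\ \min\{1,4\theta-1\}\Bigr).$$
The first block extends continuously by zero at $\theta=1$. A vertex in $V(E'(p,\theta))$ can have last sign $+1$ only if $\theta>0$. It can have last sign $-1$ only if $\theta<1/2$, and then the first block equals $E(p/(1-\theta))$. ∎

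Starting from one phase and no functions, this gives the nested model of [5], up to sign conventions. In particular, $N_k(m)\le m-1$.

We use two classical results.

- *The van Kampen–Flores theorem* [18, Theorem 5.1.1]. For $k\ge1$, every continuous map from the $k$-skeleton of a simplex with $2k+3$ vertices to $\mathbb R^{2k}$ identifies points of two disjoint faces.
- *The Graham–Pollak theorem* [19]. The edges of the complete graph on $m$ vertices cannot be partitioned into fewer than $m-1$ complete bipartite graphs.

The use of the second result below is the one made by Zaks [20] for neighbourly boxes.

**Theorem 4.2.** *Let $1\le k\le d$ and $m\ge2$. A $k$-faithful rule needs at least $m-1$ functions in each of the following cases.*

*(i) $m\le k+3$.*

*(ii) $m\le2k+3$ and the rule has a $k$-encoder.*

*(iii) Every $c^{-1}(i)$ is the vertex set of a face of the cube. That is, each phase is a single intersection of level-set domains and their complements.*

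*The bound is attained in all three cases.*

*Proof.* (i) Every label must occur, which settles $m\le3$. For $m\ge4$, the rule is $(m-3)$-faithful. If $n\le m-2$, then (4) gives $m(m-1)/2\le2(m-2)$. This is false, since $m^2-5m+8>0$.

(ii) Suppose that $n\le m-2$. Adding unused functions and applying Lemma 4.1, we may assume that $m=2k+3$ and $n=2k+1$. The full cube carries all $m>k+1$ labels. Hence $E$ maps $\Delta^k$ into the boundary of the cube, which is a sphere of dimension $2k$.

Disjoint faces of $\Delta^k$ have disjoint images, because $c(V(E(p)))$ is a nonempty subset of $\operatorname{supp}p$. By compactness, this persists when $E$ is replaced by a sufficiently close Lipschitz map into the sphere. Such a map omits a point, since $k<2k$. Removing that point gives a map into $\mathbb R^{2k}$ that contradicts the van Kampen–Flores theorem.

(iii) The faces belonging to two phases are disjoint, so they prescribe opposite signs in at least one coordinate. By Theorem 3.3 with $k=1$, they are joined by an edge of the cube, so there is exactly one such coordinate. For each coordinate, join the phases prescribing $+1$ to those prescribing $-1$. These complete bipartite graphs partition the edges of the complete graph on $[m]$. Hence $n\ge m-1$.

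The nested model attains the bound in each case. ∎

The range in (ii) is correct to within a factor of two.

**Proposition 4.3.** *For $k\ge1$ and $m\ge4k+4$, some rule with $m-2$ functions has a $k$-encoder.*

*Proof.* By Lemma 4.1, it suffices to take $m=4k+4$. Arrange the phases in $M=2k+2$ pairs $(a,\pm1)$, $a=0,\dots,2k+1$. Use signs $u_0,\dots,u_{2k}$ and $z_1,\dots,z_{2k+1}$. Select the first $a$ with $u_a=+1$, or $a=2k+1$ if there is none. The phase is $(a,z_a)$ if $a\ge1$. If $a=0$, its sign is the majority of the $z$'s.

Put
$$P_a=p_{a,+1}+p_{a,-1},\qquad\alpha_a=\min\{1,2MP_a\},\qquad\zeta_a=\alpha_a\frac{p_{a,+1}-p_{a,-1}}{P_a},$$
with $\zeta_a=0$ when $P_a=0$. Define the encoder by
$$u_a=\operatorname{clip}(4MP_a-3),\qquad z_a=\zeta_a+(1-\alpha_a)\zeta_0.$$
These functions are continuous and take values in $[-1,1]$.

Suppose that a vertex in $V(E(p))$ selects pair $a$. If $a\le2k$, then $P_a>1/(2M)$. If $a=2k+1$, every other pair has total fraction below $1/M$, so $P_a>1/M$. In both cases $\alpha_a=1$.

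If both phases of pair $a$ lie in $\operatorname{supp}p$, there is nothing more to check. Otherwise, $\zeta_a=\pm1$ is the correct sign. For $a\ge1$, we have $z_a=\zeta_a$. For $a=0$, at most $k$ other pairs meet the support. At least $k+1$ of the $2k+1$ coordinates $z_{a'}$ then equal $\zeta_0$, so the majority is correct. ∎

## 5. Examples

### 5.1. The colour level-set model

If all $2^n$ patterns have different labels, every square face has four labels. By the proof of Theorem 3.3, generic designs cannot approximate the standard triple junction of any three phases in the sense of (1).

For three materials and a void, as in [1, Section 6.1], Theorem 4.2(i) gives $N_2(4)=N_3(4)=3$. The one extra function suggested there is therefore necessary and sufficient. One extra function is not enough in general. For eight phases in three dimensions, the colour model uses three functions, whereas a rule for all partitions needs at least six. A rule with a 3-encoder needs seven.

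### 5.2. Larger numbers of phases

Table 1 collects lower bounds from (4) and Theorem 4.2(i). The upper bounds come from (8), with the largest $r$ allowed by (7), and from Section 4.

**Table 1.** The number of functions needed for all partitions into $m$ phases.

| $m$ | Colour model | $N_2(m)$, $d=2$ | $N_3(m)$, $d=3$ | Nested model |
|---|---|---|---|---|
| 4 | 2 | 3 | 3 | 3 |
| 5 | 3 | 4 | 4 | 4 |
| 6 | 3 | 4–5 | 5 | 5 |
| 8 | 3 | 5–7 | 6–7 | 7 |
| 16 | 4 | 7–14 | 9–14 | 15 |
| 64 | 6 | 12–18 | 14–24 | 63 |
| 256 | 8 | 17–24 | 21–32 | 255 |
| 1024 | 10 | 22–28 | 27–37 | 1023 |

## 6. Summary, conclusions, and outlook

The usual count of $2^n$ phases for $n$ level-set functions counts the vertices of a cube. When junctions must survive perturbation of the nodal values, the relevant count is that of its higher-dimensional faces. We showed that the resulting bound is attained up to an additive constant, so that a fixed sign rule for all partitions needs $(d+1)\log m-d\log\log m+O_d(1)$ functions. The rule we constructed is first-order accurate in the sense of (1). Under the hypotheses of Theorem 3.10, it also approximates all interface integrals to first order.

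The model with $m-1$ functions is optimal for up to five phases in the plane and six in space. Among rules with a $d$-encoder, it is optimal for up to seven and nine phases, respectively. It is not optimal from twelve and sixteen phases onwards. The exact thresholds remain open, as does the additive constant in Theorem 3.8.

Our results concern what a rule can represent. We have not shown that the approximating designs are homeomorphic to their targets, and we have not optimised the constants in the error bounds. Each phase of the register rule is a union of the subdomains treated in [1], so the cutting and differentiation methods developed there could be used to test how it behaves during optimisation.
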